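# Limits to Certifying Predictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a finite sample prove that a variable is predictable even though no model can be trained to predict it? The Limits-to-Learning Gap of Chen, Kelly, and Malamud (2025) is designed for this purpose. We determine how far any such method can go. Consider any lower bound on the population $R^2$ that uses $T$ observations and is valid for all signal paths and all independent noise. Under i.i.d. sampling and a bound on the density of forecast errors, a forecaster with $N$ observations attains this bound up to an error of order $T/N$, and this order is optimal. When forecasts are scored by entropy power, the density bound is unnecessary and the sharp asymptotic loss is the factor $1-T/N$. Both results follow from an exact observational equivalence between unlearnable predictability and independent noise.

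*Keywords:* machine learning, predictability, limits to learning, partial identification, mixtures of product measures

## 1 Introduction

A successful out-of-sample forecast proves that a variable is predictable. A failed forecast proves little, because the predictive relationship may be too complex to estimate. It is therefore attractive to measure predictability without first learning it. For the model

$$y_t=f_t+\varepsilon_t,$$

Chen, Kelly, and Malamud (2025, henceforth CKM) derive the asymptotic bound

$$R^2_*\ \ge\ \frac{R^2_{OOS}+\widehat{\mathcal L}}{1+\widehat{\mathcal L}},\tag{1}$$

where $R_*^2$ is the population $R^2$ and $\widehat{\mathcal L}$ is their Limits-to-Learning Gap (LLG). The bound places no restriction on $f$ or on the distribution of the signals. For monthly market returns it is about 20%, while the best forecasts achieve 1–2%. CKM leave open whether a better model could capture the difference or whether it is statistically out of reach.

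We study this question for all bounds that are valid without assumptions on the signals or on the noise variances. Let $R^2_{feas}(N)$ be the best out-of-sample $R^2$ achievable with $N$ observations. Let $R^2_{cert}(T)$ be the smallest population $R^2$ compatible with the distribution of $T$ observations and with independent noise. No valid bound can certify more than this on average. Our main result is

$$R^2_{feas}(T)\ \le\ R^2_{cert}(T)\ \le\ R^2_{feas}(N)+C\,\frac TN\qquad\text{for all }N\ge T.\tag{2}$$

The constant depends only on a bound on the density of forecast errors. It does not depend on the number of signals, the functional form of $f$, or the prior. Thus, whatever can be certified with $T$ observations can be learned, to any fixed accuracy, with a constant multiple of $T$.

We also find the exact constant. With forecast accuracy measured by the entropy power $EP_N$, which equals the mean squared error for Gaussian forecasts with constant variance,

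$$\text{certified noise variance}\ \ge\ \Big(1-\frac TN\Big)EP_N-O(T^{-1/2})\tag{3}$$

whenever $N$ is a multiple of $T$. High-dimensional linear models attain (3) asymptotically.

The proofs construct a second economy that generates exactly the same distribution of data, but in which nearly all of the unlearnable signal is independent noise. The difficulty is exact independence. Splitting $y_t$ into a feasible forecast and its error does not work, because each error feeds into later forecasts. Approximate independence is also insufficient, because a statistic can aggregate many tiny correlations, as the LLG does. We obtain exact independence by building the second economy backward in time.

## 2 Literature Review

Martin and Nagel (2022), Da, Nagel, and Xiu (2022), and Kelly, Malamud, and Zhou (2024) study the gap between true and feasible predictability in high-dimensional models. CKM turn this gap into an inference method. We bound what all methods of that kind can deliver.

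When the signal distribution is restricted, measuring predictability can be much easier than learning it. With $P$ isotropic signals, $O(\sqrt P)$ observations suffice to estimate the $R^2$, while learning takes order $P$ (Dicker, 2014; Kong and Valiant, 2018). Differences between fixed and random designs also arise in nonparametric variance estimation (Wang et al., 2008; Aronow and Lopatto, 2026). Those results concern particular function classes.

The closest general reduction is due to Kothari and Livni (2018). They convert a test that separates structure from noise with $T$ observations into a learner that uses $O(T^3)$. Their reduction preserves computational efficiency, which ours does not. Müller, Luo, and Barber (2025) study the opposite side of the confidence interval and obtain an impossibility result with error $T^2/(2N)$. We show that fixed-design validity makes the overhead linear.

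Our construction belongs to the literature on mixtures of product measures. Finite de Finetti theorems (Diaconis and Freedman, 1980) and the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) make $T$ out of $N$ variables nearly conditionally independent in total variation when $N\gg T^2$. Austin (2020) obtains approximate independence in a transportation metric, which controls Lipschitz statistics. Kothari, Meka, and Raghavendra (2017) obtain related representations for binary variables with polynomial overhead. We borrow from this literature the use of information as a potential and the idea of conditioning on an initial block. Our representation is exact and has $N$ proportional to $T$. In the Gaussian case, (3) is akin to restricted invertibility (Spielman and Srivastava, 2012).

## 3 Limits to Certification

### 3.1 Environment

Let $S_t\in\mathbb R^P$ denote the signals available for forecasting $y_t$. Write $S=(S_1,\dots,S_N)$ and $y_{<t}=(y_1,\dots,y_{t-1})$.

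**Assumption 1.** Nature draws a distribution $\theta$ from a prior. Given $\theta$, the pairs $(S_t,y_t)$, $t=1,\dots,N$, are i.i.d. with law $\theta$. Moreover, $E[y_t^2]<\infty$.

The prior is arbitrary, and Corollary 2 removes it. The best feasible error with $n$ observations, of which the last is to be predicted, is

$$MSE_n=E\big[\operatorname{Var}(y_n\mid S_1,\dots,S_n,\,y_{<n})\big].$$

An econometrician observes the first $T\le N$ pairs. A **certificate** is a statistic $\hat s\ge0$ of these pairs such that

$$E[\hat s]\ \ge\ \frac1T\sum_{t=1}^T\operatorname{Var}(y_t)\tag{4}$$

whenever the signals are deterministic and the outcomes are independent with finite variances. A certificate bounds the noise from above and hence bounds predictability from below. Examples are:

- $\hat s_\alpha/(1-\alpha)$, where $\hat s_\alpha\ge0$ is any level $1-\alpha$ upper confidence bound for the right side of (4);
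- the leave-one-out cross-validation error of any algorithm;
- $y'Ay/T$, where $A$ depends only on the signals and is positive semidefinite with unit diagonal.

A **twin** of the sample is a random element $Z$, possibly on an enlarged probability space, that determines $S_1,\dots,S_T$ and given which $y_1,\dots,y_T$ are independent. It represents the data as

$$y_t=f_t^Z+\varepsilon_t^Z,\qquad f_t^Z=E[y_t\mid Z],$$

with noise that is independent across dates and has mean zero given $Z$. The true state $(\theta,S)$ is one twin. Define

$$V_T=\sup_Z\ \frac1T\sum_{t=1}^TE\big[\operatorname{Var}(y_t\mid Z)\big].$$

Applying (4) conditionally on $Z$ gives

$$E[\hat s]\ \ge\ V_T\qquad\text{for every certificate.}\tag{5}$$

The quantities in (2) are $R^2_{feas}(n)=1-MSE_n/E[y_t^2]$ and $R^2_{cert}(T)=1-V_T/E[y_t^2]$.

### 3.2 Certified Predictability Is Learnable

**Assumption 2.** For each $t\le N$, the law of $y_t$ given $(S,y_{<t})$ has a density $p_t$, with mean $\hat f_t$, such that $p_t(\hat f_t+u)\le Me^{-u^2/M}$ for all $u$.

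This holds for every prior if the regression function is bounded and the conditional noise density has a fixed Gaussian envelope, because $p_t$ is then a mixture of boundedly shifted noise densities. It also holds for Gaussian process priors with bounded kernel and Gaussian noise.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $M$, such that*

$$MSE_N-C\,\frac TN\ \le\ V_T\ \le\ MSE_T.$$

*In particular, every certificate satisfies $MSE_N\le E[\hat s]+CT/N$.*

Since $E[y_t^2]\ge1/(12M^2)$, this gives (2). Along a sequence of economies with a common $M$, suppose that the feasible $R^2$ vanishes at every fixed multiple of $T$. Then no positive $R^2$ can be certified in the limit, however large $R^2_*$ is.

The forecaster does not need to know the prior. Fix a $\sigma$-finite measure $\nu$ on $\mathbb R^P$ and a constant $B$. Let $\Theta$ contain all laws $\theta$ whose signal distribution is absolutely continuous with respect to $\nu$, whose regression function satisfies $|f_\theta|\le B$, and whose conditional noise density is at most $Be^{-u^2/B}$.

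**Corollary 2.** *For every certificate and every $N\ge T$, there is a single forecasting rule $\hat f=\hat f(S,y_{<N})$ such that*

$$E_\theta\big[(y_N-\hat f)^2\big]\ \le\ E_\theta[\hat s]+C\,\frac TN\qquad\text{for all }\theta\in\Theta,$$

*where $C$ depends only on $B$.*

### 3.3 The Sharp Constant

The conditional differential entropy $h=h(y_N\mid S,y_{<N})$ is the smallest expected log loss of a density forecast. The entropy power

$$EP_N=\frac{e^{2h}}{2\pi e}$$

is the error variance of a correctly specified Gaussian forecast with the same log loss. We set $EP_N=0$ if $h=-\infty$ or the conditional density does not exist. Always $EP_N\le MSE_N$, with equality when the predictive law is Gaussian with nonrandom variance.

**Theorem 3.** *Under Assumption 1 alone, if $N=kT$ for an integer $k\ge2$, then*

$$V_T\ \ge\ \Big(1-\frac1k\Big)EP_N-\frac{E[y_t^2]}{\sqrt T}.$$

The next result shows that neither the factor $1-1/k$ nor the order $T/N$ in Theorem 1 can be improved.

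**Proposition 4.** *Let $y_t=\beta'S_t/\|S_t\|+\varepsilon_t$, where $\beta\sim\mathcal N(0,I_P)$, $S_t\sim\mathcal N(0,I_P)$, and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma^2>0$. Let $T\to\infty$ with $P/T\to c>1$ and $N=kT$. Then*

$$V_T\to\sigma^2+(1-c^{-1/2})^2,\qquad MSE_N\to\sigma^2+q,\qquad EP_N\to\sigma^2+q,$$

*where $q\in(0,1)$ solves $(1-q)(\sigma^2+q)=qk/c$. A quadratic certificate attains the first limit.*

*For $k\ge2$, choose $c=4k^2/9$ and $\sigma^2=\frac12-\frac3{4k}$. Then Assumption 2 holds with an absolute constant $M$, and*

$$\lim V_T=\Big(1-\frac1k\Big)\lim MSE_N,\qquad\lim MSE_N\ge\frac38.$$

### 3.4 Dependent Data and the LLG

Theorem 1 follows from a representation that requires no sampling assumption. Split $N=kT$ dates into $T$ consecutive blocks of length $k$. Select a date $\tau_t$ uniformly from block $t$, independently across blocks and independently of the data.

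**Theorem 5.** *Let $(X,y_1,\dots,y_N)$ have any joint law with $E[y_i^2]<\infty$. Suppose that Assumption 2 holds with $X$ in place of $S$, so that $\hat f_i=E[y_i\mid X,y_{<i}]$. There is a random element $Z$ that determines $(X,\tau)$ and given which $y_{\tau_1},\dots,y_{\tau_T}$ are independent. Their conditional means $f_t^Z$ and variances $\sigma_t^2$ satisfy*

$$E[\sigma_t^2\mid X,\tau]=E\big[(y_{\tau_t}-\hat f_{\tau_t})^2-(f_t^Z-\hat f_{\tau_t})^2\mid X,\tau\big]\tag{6}$$

*and, with $\Gamma=\frac1N\sum_iE[\operatorname{Var}(\hat f_i\mid X)]$ and $C=C(M)$,*

$$\frac1T\sum_{t=1}^TE\big[(f_t^Z-\hat f_{\tau_t})^2\big]\ \le\ \frac Ck\big(1+\log(1+k\Gamma)\big).\tag{7}$$

In this twin, the feasible expanding-window forecast is nearly the true conditional mean.

The theorem also covers the LLG statistic itself. Split the $T$ selected observations into training and test sets, and let the matrix $\widehat{\mathcal K}$ map training outcomes to test forecasts. The noise bound behind (1) is

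$$\hat s_{LLG}=\frac{MSE_{OOS}}{1+\widehat{\mathcal L}}=\frac{y'Ay}{\operatorname{tr}A},\qquad A=(-\widehat{\mathcal K},\ I)'(-\widehat{\mathcal K},\ I).$$

It weights the noise variance at date $t$ by $w_t=A_{tt}/\operatorname{tr}A$.

**Corollary 6.** *In Theorem 5, take $X=S$ and suppose that $w_t\le\Lambda/T$ for all $t$. Then*

$$E\sum_{t=1}^Tw_t(y_{\tau_t}-\hat f_{\tau_t})^2\ \le\ E[\hat s_{LLG}]+\frac{C\Lambda}k\big(1+\log(1+k\Gamma)\big).$$

### 3.5 The Role of the Assumptions

CKM assume identically distributed noise and use consecutive dates. Our results require validity under heteroskedasticity (or bounded weights), and i.i.d. sampling (or randomly selected dates). Neither requirement can be dropped, and neither can Assumption 2.

**Proposition 7.**

*(a) If (4) is required only when all variances are equal, the conclusion $MSE_N\le E[\hat s]+CT/N$ can fail whenever $T\ll N\ll T^2$.*

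*(b) For consecutive observations of a stationary Gaussian process, a certificate can stay below the best forecast error by a constant, for all $N$.*

*(c) For all $T\le N$, there is an economy satisfying Assumption 1, with $|y_t|\le1$, in which $V_T\le1/T$ and $MSE_N\ge1/12$.*

## 4 Implications for Return Predictability

Suppose that $T$ is large and a certificate establishes an $R^2$ of 20% on average. By Theorem 3, a forecaster with $10T$ observations achieves an entropy-power $R^2$ of at least $1-0.8/0.9\approx11\%$. A large certified $R^2$ therefore implies that substantial forecasting gains become feasible at a known sample size.

It need not imply large gains at sample size $T$. In Proposition 4, let $\sigma^2\to0$. Then

$$R^2_{cert}(T)\to\frac2{\sqrt c}-\frac1c,\qquad R^2_{feas}(kT)\to\frac kc\quad(k\le c).$$

At $c=90$, one can certify 20%, while the best forecast achieves 1.1% with $T$ observations and 11% with $10T$. The magnitudes reported by CKM can thus coexist with fully efficient forecasting. This is only an illustration, since their monthly sample falls outside Assumption 1.

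The same ceiling applies to their refinement of the Hansen–Jagannathan bound, which uses $R_*^2/(1-R_*^2)$. Evaluated at a certified $R^2$, this ratio is at most

$$\frac{E[y_t^2]}{MSE_N-CT/N}-1$$

whenever the denominator is positive. It is therefore controlled by the performance of an investor with a proportionally longer history.

## 5 Conclusion

A bound that is valid for all signal paths and all independent noise can reveal more predictability than current forecasts capture. To any fixed accuracy, however, it can look only a constant factor ahead along the learning curve. Looking further requires additional structure, such as a known signal distribution or exact homoskedasticity. Whether an efficiently computable certificate always yields an efficiently computable forecaster with the same linear overhead remains open.

## Appendix A Preliminaries

All random elements take values in standard Borel spaces. Unless stated otherwise, $C$ depends only on $M$ and may change from line to line.

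### A.1 Information Inequalities

Besides the chain rule for mutual information, we use four standard facts.

- **(F1)** $\int g\,d\tilde p\le KL(\tilde p\|p)+\log\int e^g\,dp$.
- **(F2)** If $W$ has conditional law $K$ given $(U,V)$, and the probability law $\rho$ depends only on $V$, then $I(U;W\mid V)\le E[KL(K\|\rho)]$.
- **(F3)** If $Y^1,\dots,Y^k$ are independent given $(U,V)$, then $I(U;Y^1,\dots,Y^k\mid V)\le\sum_lI(U;Y^l\mid V)$.
- **(F4)** $E[\operatorname{Var}(y\mid V)]\ge e^{2h(y\mid V)}/(2\pi e)$.

### A.2 The Backward Construction

Fix a set of dates $Q\subset\{1,\dots,N\}$. We attach a message $W_i$ to each $i\in Q$, starting with the latest date. Write $W_{>i}$ for the messages at dates after $i$, and $W$ for all messages.

**Lemma A.1.** *Suppose that each $W_i$ is generated from $(X,y_{\le i},W_{>i})$ and fresh randomness. Suppose also that the law of $y_i$ given $(X,y_{<i},W_{\ge i})$ is a function $\pi_i$ of $(X,W_i)$ alone. Then, for any $r\ge0$, the outcomes $y_i$ with $i\in Q$ and $i>r$ are independent given $(X,y_{\le r},W)$, with laws $\pi_i$.*

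**Proof.** The messages $W_{<i}$ are generated from $(X,y_{<i},W_{\ge i})$ and fresh randomness. Conditioning on them as well therefore leaves the law of $y_i$ unchanged. Hence $y_i$ has law $\pi_i$ given $(X,y_{<i},W)$. For bounded functions $g_i$, integrating out the latest date first gives

$$E\Big[\prod_{i\in Q,\,i>r}g_i(y_i)\ \Big|\ X,y_{\le r},W\Big]=\prod_{i\in Q,\,i>r}\int g_i\,d\pi_i.\qquad\square$$

### A.3 Messages That Reveal Little

A message must determine a law for its outcome while revealing little about earlier outcomes. We use the classical decomposition into two-point laws from the Skorokhod embedding (see Kallenberg, 2002), and round the mean to a grid.

Fix $\bar m\in\mathbb R$ and $\eta\in(0,1]$, and put $z_j=\bar m+\eta j$ for $j\in\mathbb Z$. There are two kinds of messages:

- For $w=(a,j)$, let $\pi_w$ be the point mass at $a$.
- For $w=(a,b,j)$ with $a<b$, let $\pi_w$ be the law on $\{a,b\}$ whose mean is the point of $[a,b]$ nearest to $z_j$.

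Let $f(w)$ be the mean of $\pi_w$. Let $\rho$ be the probability law on messages with densities

$$\frac{c_0\,e^{-|a-z_j|}}{1+j^2}\qquad\text{and}\qquad\frac{c_0\,e^{-|a-z_j|-|b-z_j|}}{1+j^2}$$

on the two kinds, where $c_0$ is an absolute normalizing constant.

**Lemma A.2.** *Let $p$ be a density with mean $m$ and $p(m+u)\le Me^{-u^2/M}$. Let $\tilde p$ be a density with $D=KL(\tilde p\|p)<\infty$. There is a law $K$ on messages such that*

$$\int\pi_w\,K(dw)=\tilde p,\tag{A.1}$$

$$\int(f(w)-m)^2\,K(dw)\le CD+2\eta^2,\tag{A.2}$$

$$KL(K\|\rho)\le C+\frac{2D}{\eta^2}+\log\Big(1+\frac{(m-\bar m)^2}{\eta^2}\Big).\tag{A.3}$$

**Proof.** Write $u=y-m$. Under $p$, the variable $u$ is centered and sub-Gaussian. Applying (F1) to $u^2/(2M)$ and to multiples of $u$ gives

$$\int u^2\tilde p\le C(1+D),\qquad\Big|\int u\,\tilde p\Big|\le C\sqrt D.\tag{A.4}$$

*Step 1: an exceptional set.* If $D>1/2$, put $\mathcal E=\mathbb R$. Otherwise put

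$$\mathcal E=\{\log(\tilde p/p)>2+u^2/(2M)\}.$$

The integrand in $D=\int[\tilde p\log(\tilde p/p)-\tilde p+p]$ is nonnegative. So, in the second case,

$$\int_{\mathcal E}\Big(1+\frac{u^2}{2M}\Big)\tilde p\ \le\ D.\tag{A.5}$$

By (A.4) and (A.5), $\int_{\mathcal E}u^2\tilde p\le CD$ in both cases. We represent $\tilde p\,\mathbf 1_{\mathcal E}$ by point masses. That is, $K$ has density $\tilde p(a)\mathbf 1_{\mathcal E}(a)$ on the messages $(a,j_0)$, where $z_{j_0}\le m<z_{j_0+1}$.

*Step 2: the remaining mass.* Suppose that $D\le1/2$. Let $g$ be $\tilde p$ conditioned on $\mathcal E^c$, and let $\mu$ be its mean. By (A.5), $\mathcal E^c$ has mass at least $1/2$. The definition of $\mathcal E$, together with (A.4) and (A.5), gives

$$g(m+u)\le2e^2Me^{-u^2/(2M)},\qquad|\mu-m|\le C\sqrt D.\tag{A.6}$$

Put $\kappa=\frac12\int|y-\mu|\,g$. Then $\kappa\ge1/(8\sup g)\ge1/C$. Define

$$\gamma(a,b)=\frac{(b-a)\,g(a)\,g(b)}{\kappa}\,\mathbf 1\{a<\mu<b\}.$$

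The law on $\{a,b\}$ with mean $\mu$ puts mass $(b-\mu)/(b-a)$ on $a$. For $a<\mu$,

$$\int\gamma(a,b)\,\frac{b-\mu}{b-a}\,db=g(a),$$

and the symmetric identity holds for $b>\mu$. Thus $\gamma$ is a probability density, and it mixes these two-point laws into $g$.

With probability $\tilde p(\mathcal E^c)$, draw $(a,b)$ from $\gamma$. Let $z_{j_1}\le\mu<z_{j_1+1}$. The means $f(a,b,j_1)$ and $f(a,b,j_1+1)$ bracket $\mu$ and lie within $\eta$ of it. Choose $j\in\{j_1,j_1+1\}$ at random so that the expected mean is $\mu$. This completes the definition of $K$.

A law on $\{a,b\}$ is affine in its mean, so (A.1) holds. The left side of (A.2) is at most $\int_{\mathcal E}u^2\tilde p+2(\mu-m)^2+2\eta^2$, where the last two terms arise only if $D\le1/2$. This proves (A.2).

*Step 3: information.* On point-mass messages, $|z_j-m|\le1$, so the bound on $p$ gives

$$\frac{dK}{d\rho}\le C(1+j^2)\,\frac{\tilde p(a)}{p(a)}.$$

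On two-point messages, $|z_j-m|\le C$, so (A.6) and $\kappa\ge1/C$ give $dK/d\rho\le C(1+j^2)$. For both kinds, $|z_j-m|\le\eta+C\sqrt D$, and therefore

$$1+j^2\le C\Big(1+\frac{(m-\bar m)^2}{\eta^2}\Big)\Big(1+\frac D{\eta^2}\Big).$$

Finally, $\int_{\mathcal E}\tilde p\log(\tilde p/p)\le D+1$, because $x\log x\ge-1$. Taking logarithms, integrating against $K$, and using $\log(1+x)\le x$ and $\eta\le1$ proves (A.3). $\square$

The construction is explicit, so $K$ depends measurably on $(p,\tilde p,\bar m)$.

## Appendix B Proof of Theorem 5 and Corollary 6

**Proof of Theorem 5.** If $k<4$, take $Z=(X,\tau,y)$. Then (6) is immediate, and (7) follows from Assumption 2. So let $k\ge4$. Put $\eta^2=4/k$ and $\bar m_i=E[y_i\mid X]$, and let $\mathcal T_t$ denote block $t$.

*Construction.* We generate one message $W_t$ per block, for $t=T,\dots,1$. Define

$$\mathcal M_t=\big(X,(\tau_s,W_s)_{s>t}\big),\qquad I_t=I(y_{\le tk};\mathcal M_t\mid X).$$

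Then $I_T=0$. Suppose inductively that $I_t<\infty$. For $i\in\mathcal T_t$, let $\tilde p_i$ be the law of $y_i$ given $(y_{<i},\mathcal M_t)$, and put

$$d_i=E[KL(\tilde p_i\|p_i)]=I(y_i;\mathcal M_t\mid X,y_{<i}).$$

By the chain rule,

$$I(y_{\le(t-1)k};\mathcal M_t\mid X)=I_t-\sum_{i\in\mathcal T_t}d_i.\tag{B.1}$$

In particular, each $d_i$ is finite. Let $K_i$ and $\rho_i$ be the laws in Lemma A.2 for $(p_i,\tilde p_i,\bar m_i,\eta)$.

If $\tau_t=i$, draw $W_t$ from the conditional law of $w$ given $y=y_i$ under $K_i(dw)\pi_w(dy)$. By (A.1), the pair $(W_t,y_i)$ then has exactly this joint law given $(y_{<i},\mathcal M_t)$. The dates $\tau_1,\dots,\tau_t$ are independent of $(y,\mathcal M_t)$, so the same is true after conditioning on all of $\tau$.

*Information balance.* The law $\rho_i$ depends only on $X$. The vector $y_{\le(t-1)k}$ is part of $y_{<i}$ for every $i\in\mathcal T_t$. By (F2) and (A.3),

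$$I(y_{\le(t-1)k};\tau_t,W_t\mid\mathcal M_t)\le\frac1k\sum_{i\in\mathcal T_t}E[KL(K_i\|\rho_i)]\le\frac12\sum_{i\in\mathcal T_t}d_i+\frac1k\sum_{i\in\mathcal T_t}(C+\ell_i),$$

where $\ell_i=E\log(1+k(\hat f_i-\bar m_i)^2)$. Adding (B.1) gives

$$I_{t-1}\le I_t-\frac12\sum_{i\in\mathcal T_t}d_i+\frac1k\sum_{i\in\mathcal T_t}(C+\ell_i).$$

Thus $I_{t-1}<\infty$, which completes the induction. Sum over $t$, use $I_T=I_0=0$, and apply Jensen's inequality to obtain

$$\frac1N\sum_{i=1}^Nd_i\le\frac2k\big(C+\log(1+k\Gamma)\big).\tag{B.2}$$

*Conclusion.* Put $Z=(X,\tau,W)$. Lemma A.1, applied conditionally on $\tau$, shows that the selected outcomes are independent given $Z$, with laws $\pi_{W_t}$.

Given $(Z,y_{<\tau_t})$, the outcome $y_{\tau_t}$ still has law $\pi_{W_t}$, and $\hat f_{\tau_t}$ is known. The conditional mean of $(y_{\tau_t}-\hat f_{\tau_t})^2$ is therefore $\sigma_t^2+(f_t^Z-\hat f_{\tau_t})^2$, which proves (6).

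By (A.2), the left side of (7) is at most $CN^{-1}\sum_id_i+8/k$. Now (B.2) proves (7). $\square$

**Proof of Corollary 6.** The matrix $A$ is positive semidefinite and is a function of $(S,\tau)$. Conditional independence gives $E[\hat s_{LLG}\mid Z]\ge\sum_tw_t\sigma_t^2$. Multiply (6) by $w_t$, sum over $t$, and take expectations. The claim follows from $w_t\le\Lambda/T$ and (7). $\square$

## Appendix C Proof of Theorem 1 and Corollary 2

**Proof of Theorem 1.** The leave-one-out error of the Bayes forecast is a certificate with mean $MSE_T$. By (5), $V_T\le MSE_T$.

If $N<2T$, the lower bound follows from $MSE_N\le C$. Otherwise put $k=\lfloor N/(2T)\rfloor\ge N/(4T)$ and $L=kT\le N/2$. We remove the logarithm in (7) by conditioning on an initial block of suitable length.

For $0\le n<N$, put $e_n=E[\operatorname{Var}(y_i\mid S,y_{\le n})]$. By exchangeability, this is the same for all $i>n$. The sequence $e_n$ is nonincreasing, and $e_{N-1}=MSE_N$. Define

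$$\delta_n=k(e_n-MSE_N)\ge0,\qquad U_n=\frac1L\sum_{l=n}^{L-1}\delta_l,\qquad U_L=0.$$

Fix $n<L$. Apply Theorem 5 to $y_{n+1},\dots,y_{n+L}$ with $X=(S,y_{\le n})$, and keep $C$ fixed at its value in (7). We have $k\Gamma\le\delta_n$, because

$$E[\operatorname{Var}(\hat f_i\mid X)]=e_n-e_{i-1}\le\delta_n/k.$$

The selected pairs have the same law as the first $T$ pairs, so $Z$ provides a twin. By (6) and (7),

$$V_T\ \ge\ \frac1L\sum_{l=n}^{n+L-1}e_l-\frac Ck\big(1+\log(1+\delta_n)\big)\ \ge\ MSE_N+\frac{U_n-C-C\log(1+\delta_n)}k.\tag{C.1}$$

Next,

$$\frac1L\sum_{n<L}\delta_ne^{-U_n/C}=\sum_{n<L}(U_n-U_{n+1})e^{-U_n/C}\le\int_0^\infty e^{-x/C}dx=C.$$

Hence some $n<L$ satisfies $1+\delta_n\le(1+C)e^{U_n/C}$. For this $n$, (C.1) gives

$$V_T\ge MSE_N-\frac{C+C\log(1+C)}k.$$

Since $k\ge N/(4T)$, the proof is complete. $\square$

**Proof of Corollary 2.** Discard those $\theta$ with $E_\theta[\hat s]=\infty$. Let $\mathcal A$ be the ball of radius $B$ in $L^\infty(\nu^{\otimes N}\otimes\mathrm{Leb}^{\otimes(N-1)})$. It is convex and weak-* compact. The risk of a rule $\hat f\in\mathcal A$ can be written as

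$$r_\theta(\hat f)=E_\theta\big[(y_N-f_\theta(S_N))^2\big]+\sup_gE_\theta\big[2g\,(\hat f-f_\theta(S_N))-g^2\big],$$

where $g$ ranges over bounded functions of $(S,y_{<N})$. It is therefore convex and weak-* lower semicontinuous.

For a finitely supported prior $\lambda$ on $\Theta$, put

$$\Phi(\hat f,\lambda)=\int\big(r_\theta(\hat f)-E_\theta[\hat s]\big)\,d\lambda.$$

Assumption 2 holds under $\lambda$ with $M$ depending only on $B$, and the Bayes forecast lies in $\mathcal A$. Theorem 1 thus gives $\min_{\hat f}\Phi(\hat f,\lambda)\le CT/N$.

By Fan's (1953) minimax theorem, the minimum and supremum can be exchanged for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. Hence some $\hat f\in\mathcal A$ has $\sup_\lambda\Phi(\hat f,\lambda)\le CT/N$. Taking $\lambda$ to be a point mass proves the claim. $\square$

## Appendix D Proof of Theorem 3

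We may assume that $h>-\infty$. Include each date in $Q$ with probability $1/k$, independently across dates and independently of the data. Until Step 3, we condition on $Q$.

*Step 1: messages.* Process the dates $i\in Q$ in decreasing order. Let $\mathcal H_i=(S,y_{<i},W_{>i})$. Using fresh randomness, draw $k-1$ independent values from the law of $y_i$ given $\mathcal H_i$. Let $W_i$ be the empirical distribution of these values together with $y_i$.

The $k$ values are i.i.d. given $\mathcal H_i$. By symmetry, $y_i$ has law $W_i$ given $(\mathcal H_i,W_i)$, so Lemma A.1 applies with $\pi_i=W_i$. The variance $v_i$ of the distribution $W_i$ satisfies

$$E[v_i\mid Q]=\Big(1-\frac1k\Big)E\big[\operatorname{Var}(y_i\mid\mathcal H_i)\mid Q\big]\le E[y_i^2].\tag{D.1}$$

*Step 2: the effect of one date.* For $j\le i$, define

$$h_{i,j}=h\big(y_j\mid S,\ (y_l)_{l\le i,\,l\ne j},\ W_{>i}\big).$$

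This number depends on $Q$ only through $Q\cap(i,N]$. It is bounded above because $E[y_j^2]<\infty$. By exchangeability, $h_{N,j}=h$.

Let $j<i$, and suppose that $h_{i,j}$ is finite. Put

$$\mathcal G=\big(S,(y_l)_{l<i,\,l\ne j},W_{>i}\big),\qquad\Delta=I(y_j;y_i\mid\mathcal G).$$

Then $h(y_j\mid\mathcal G)=h_{i,j}+\Delta$. In particular, $\Delta$ is finite, and it too depends only on $Q\cap(i,N]$.

If $i\notin Q$, then

$$h_{i-1,j}=h_{i,j}+\Delta.\tag{D.2}$$

If $i\in Q$, the $k$ values defining $W_i$ are independent given $(\mathcal G,y_j)=\mathcal H_i$. Each has the same joint law with $\mathcal H_i$ as $y_i$ does. By (F3), $I(y_j;W_i\mid\mathcal G)\le k\Delta$, and so

$$h_{i-1,j}\ge h_{i,j}-(k-1)\Delta.\tag{D.3}$$

By induction, all $h_{i,j}$ are finite.

*Step 3: averaging.* Cases (D.2) and (D.3) have probabilities $1-1/k$ and $1/k$, so their $\Delta$ terms cancel on average. Hence $E[h_{i-1,j}]\ge E[h_{i,j}]$, and therefore $E[h_{j,j}]\ge h$.

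The event $j\in Q$ is independent of $h_{j,j}=h(y_j\mid\mathcal H_j)$. By (D.1), (F4), and Jensen's inequality,

$$E\sum_{j\in Q}v_j\ \ge\ \frac1k\Big(1-\frac1k\Big)\sum_{j=1}^N\frac{E[e^{2h_{j,j}}]}{2\pi e}\ \ge\ T\Big(1-\frac1k\Big)EP_N.\tag{D.4}$$

*Step 4: exactly $T$ dates.* Put $n_i=|Q\cap(i,N]|$. As $i$ falls from $N$ to $0$, $n_i$ rises from $0$ and $n_i+i$ falls from $N$. Both move in steps of at most one, and they meet at $i=0$. So there is a largest $r$ for which $n_r=T$ or $n_r+r=T$.

Select the dates $Q\cap(r,N]$, and add the dates $1,\dots,r$ if $n_r<T$. This selects exactly $T$ dates, independently of the data. By Lemma A.1, $Z=(Q,S,y_{\le r},W)$ is a twin of the selected sample, and the added dates have conditional variance zero. By (D.1) and (D.4),

$$TV_T\ \ge\ T\Big(1-\frac1k\Big)EP_N-E[y_t^2]\;E\big|Q\cap[1,r]\big|.$$

If $n_r=T$, then $|Q\cap[1,r]|=|Q|-T$. Otherwise $T-|Q|=r-|Q\cap[1,r]|\ge0$. The index $r$ is a stopping time for the backward scan. Given the scan up to that time, $|Q\cap[1,r]|$ has mean $r/k$, which is at most the mean $r(1-1/k)$ of $r-|Q\cap[1,r]|$. Therefore

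$$E\big|Q\cap[1,r]\big|\le E\big||Q|-T\big|\le\sqrt T.$$

Dividing by $T$ proves the theorem. $\square$

## Appendix E Proof of Propositions 4 and 7

**Proof of Proposition 4.** Let $\mathbf S$ be the $T\times P$ signal matrix. We use the Marchenko–Pastur and Bai–Yin theorems (Bai and Silverstein, 2010). They state that the spectrum of $\mathbf S\mathbf S'/P$ converges to a law with support $[(1-c^{-1/2})^2,(1+c^{-1/2})^2]$, and that the extreme eigenvalues converge to the endpoints.

Put $x_t=S_t/\|S_t\|$. Given $\mathbf S$, the outcome vector is $\mathcal N(0,G)$ with $G=\sigma^2I+(x_s'x_t)_{s,t}$. Since $\max_t\big|\|S_t\|^2/P-1\big|\to0$, we have $\|G-G_0\|\to0$ in probability, where $G_0=\sigma^2I+\mathbf S\mathbf S'/P$.

Write the outcome vector as a sum of two Gaussian vectors that are independent given $\mathbf S$, with covariances $G-\lambda_{\min}(G)I$ and $\lambda_{\min}(G)I$. The first vector and $\mathbf S$ form a twin. Hence $V_T\ge E[\lambda_{\min}(G)]$, and Fatou's lemma gives the lower bound on $\liminf V_T$.

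For the upper bound, let $\Pi$ project onto the $r=\lceil\sqrt T\rceil$ lowest eigenvectors of $G_0$. By rotation invariance, $\Pi_{tt}$ has the $\mathrm{Beta}(r/2,(T-r)/2)$ law. Chi-squared tail bounds then give $\max_t|T\Pi_{tt}/r-1|\to0$ in probability.

Put $H=\operatorname{diag}(\Pi_{tt}^{-1/2})$. The matrix $H\Pi H$ has unit diagonal, so $\hat s=y'H\Pi Hy/T$ is a certificate. Moreover,

$$E[\hat s\mid\mathbf S]=\frac1r\operatorname{tr}\Big(\Pi\,\frac rTHGH\Big)=\frac1r\operatorname{tr}(\Pi G_0)+o_p(1)\to\sigma^2+(1-c^{-1/2})^2.$$

The left side is at most $\|G\|\le\sigma^2+\|\mathbf S\|^2/\min_t\|S_t\|^2$, which is bounded in $L^2$. So $E[\hat s]$ has the same limit, and (5) identifies $\lim V_T$.

The predictive law of $y_N$ is Gaussian with variance

$$\sigma^2+x_N'\Sigma x_N\in[\sigma^2,\sigma^2+1],\qquad\Sigma=\Big(I+\sigma^{-2}\sum_{t<N}x_tx_t'\Big)^{-1}.$$

Since $x_N$ is uniform on the sphere and independent of $\Sigma$, we have $x_N'\Sigma x_N-P^{-1}\operatorname{tr}\Sigma\to0$. The Marchenko–Pastur equation gives $P^{-1}\operatorname{tr}\Sigma\to q$, where

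$$1=q+\frac kc\,\frac q{\sigma^2+q}.$$

Bounded convergence yields the limits of $MSE_N$ and $EP_N$.

For the stated $c$ and $\sigma^2$, the solution is $q=1-3/(2k)=1-c^{-1/2}$, and $\sigma^2=q/2$. Thus $\lim MSE_N=3q/2\ge3/8$, and

$$\lim V_T=\frac q2+q^2=\frac{3q}2\Big(1-\frac1k\Big).$$

All predictive variances lie in $[1/8,3/2]$, so $M$ is an absolute constant. $\square$

**Proof of Proposition 7.** (a) Let $S_t$ be uniform on $J$ cells, with $N\ll J\ll T^2$. Give the cells independent uniform values $f=\pm1$, and let the noise be $\mathcal N(0,1)$. Put $\hat s=(y_s-y_t)^2/2$ for the first pair of dates sharing a cell, and $\hat s=y_1^2$ if there is no such pair. This statistic satisfies (4) under equal variances. A pair exists with probability tending to one, so $E[\hat s]\to1$. The cell of $S_N$ is new with probability tending to one, so $MSE_N\to2$.

(b) Take a Gaussian AR(1) process with unit variance and autocorrelation $1/2$, and no signals. The best forecast error is $3/4$ for every nonempty history. The certificate $\frac1{2T}\sum_t(y_t-y_{t-1})^2$, with $y_0$ read as $y_T$, has mean tending to $1/2$.

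(c) Put $d=2N$. Theorem 2 of Brukhim et al. (2022) provides a class with Natarajan dimension one and infinite Daniely–Shalev-Shwartz dimension. By the definitions of these dimensions, there is a finite nonempty set $\mathcal B$ of words of length $d$ with two properties:

- For each word and each position, some other word differs from it exactly at that position.
- No projection of $\mathcal B$ onto two positions contains a product of two two-element sets.

Let $\omega$ be uniform on $\mathcal B$. Given its other letters, $\omega_i$ is uniform on at least two letters. If the letters receive independent uniform values in $[-1,1]$, the expected conditional variance of $\omega_i$ is at least $1/6$. So we can fix distinct values for which

$$\frac1d\sum_iE[\operatorname{Var}(\omega_i\mid\omega_{-i})]\ge\frac16.$$

Let $S_t$ be uniform on $\{1,\dots,d\}$, and let $y_t=\omega_{S_t}$. Whatever its value, $S_N$ is new with probability at least $1/2$. Hence $MSE_N\ge1/12$.

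In any twin, the conditional law of the outcomes is a product measure supported on vectors consistent with $\mathcal B$. Two dates with the same signal have equal outcomes, so both are degenerate. Two nondegenerate dates with different signals would contradict the second property of $\mathcal B$. At most one date is therefore nondegenerate, and $V_T\le1/T$. $\square$
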